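# The Exact Truncation Threshold for Spectral Positional Encodings

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph transformers often receive a graph through the $k$ lowest eigenspaces of its Laplacian. With all eigenspaces they are at least as expressive as the 1-WL test, but Flora, Black, Wong and Nayyeri showed that $k=n/10$ can be too few on $n$-vertex graphs. We determine the exact threshold: for $n\ge 8$, the truncated encoding is as strong as 1-WL if and only if $k\ge n-1$. For $n\ge16$, using $n-2$ eigenspaces fails to determine even the degree sequence of a connected planar graph of maximum degree at most 5. The degree bound is optimal, since $30n/31$ eigenspaces determine the degree sequence among connected graphs of maximum degree at most 4. Finally, we construct graphs that are $\Omega(n^2)$ edge edits away from being 1-WL equivalent, yet share their first $n-O(1)$ eigenspaces for both the combinatorial and the normalized Laplacian.

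## 1. Introduction

Message-passing neural networks (MPNNs) distinguish the same graphs as the 1-WL test (Xu et al., 2019; Morris et al., 2019). A graph transformer replaces message passing by global attention, and learns about the edges only through a positional encoding (PE). A natural requirement on a PE is that the transformer should still distinguish everything an MPNN can.

The complete list of Laplacian eigenvalues and eigenspace projections meets this requirement (Zhang et al., 2024). That list can have cubic size, so it is usually cut off after $k$ eigenspaces. The resulting expressive power is described by the $k$-EP-WL test. Flora et al. (2026, Theorem 4.1) proved that this test can miss a pair of graphs that 1-WL separates, even for $k\in\Omega(n)$. Their graphs are the Cartesian products of a path with $K_{10}$ and with $K_{5,5}$, and they give $k=n/10$.

This leaves three questions. How many eigenspaces are enough? Do fewer suffice on sparse graphs such as molecules? How different can two graphs be if they share almost all of their eigenspaces?

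### 1.1 Our Contributions

First, we raise $n/10$ to $n-2$ and prove that this is optimal. Our graphs are connected and planar, have maximum degree at most 5, and have the same eigenvectors in the same order (Theorem 4.1). Conversely, discarding only the top eigenspace never loses expressive power (Theorem 4.2).

Second, we show that the degree bound 5 is optimal for hiding the degree sequence. On connected graphs of maximum degree at most 4, a constant fraction of the eigenspaces can be discarded without losing the degrees. If the graphs are subcubic or have no 4-cycles, the full power of 1-WL also survives (Theorem 4.4).

Third, we show that a constant number of discarded eigenspaces can hide a constant fraction of the edges. One pair of graphs does this for the Laplacian, the normalized Laplacian and the adjacency matrix at once (Theorem 4.5).

## 2. Related Work

**Expressivity of spectral encodings.** Lim et al. (2023) proposed eigenspace projections as a basis-independent PE, and Zhang et al. (2024) placed the complete encoding between 1-WL and 3-WL. Flora et al. (2026) introduced the $k$-EP-WL test. Theirs is the best earlier bound for this test that we know of.

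**Truncation by eigenvectors.** Joining two non-adjacent vertices with the same neighborhood changes exactly one Laplacian eigenvalue (So, 1999; see also Merris, 1998). Bechler-Speicher et al. (2026) used this to show that a transformer given up to $n-2$ eigenpairs can miss triangles. Thus both the number $n-2$ and the edge addition in our Theorem 4.1 appear in their work.

Their eigenpairs are counted with multiplicity, whereas $k$-EP-WL receives $k$ entire eigenspaces. For example, their pair $K_n-e$ and $K_n$ is already separated by 2-EP-WL. What Theorem 4.1 adds is a simple spectrum together with bounded degree. Theorems 4.2, 4.4 and 4.5 do not rely on this edge addition.

**Graphs with common eigenpairs.** Babecki et al. (2023) describe the reweighted subgraphs that preserve the first $k$ eigenpairs of a graph. With real weights the top eigenvalue can sometimes move on its own, so Theorem 4.2 depends on the graphs being unweighted.

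## 3. Background

Graphs are simple and unweighted, with adjacency matrix $A$, degree matrix $D$ and ***Laplacian*** $L=D-A$. The ***normalized Laplacian*** is $\mathcal L=D^{-1/2}LD^{-1/2}$. We write $1_u$ and $1_S$ for indicator vectors.

We use two standard facts. Adding edges does not decrease any eigenvalue of $L$. If the maximum degree is $\Delta\ge1$, the largest eigenvalue of $L$ lies in $[\Delta+1,2\Delta]$.

**Eigenspace projections.** Let $\lambda_1<\dots<\lambda_l$ be the distinct eigenvalues of $L$, and let $\Pi_i$ be the orthogonal projections onto their eigenspaces. For $k\geq1$, set
$$\mathcal P^k(u,v)=\{(\lambda_i,\Pi_i(u,v)) : 1\le i\le \min(k,l)\}.$$
These eigenspaces are ***retained***, and the others are ***discarded***. The same definition applies to any symmetric graph matrix. We use $L$ unless we say otherwise.

**WL tests.** All tests start from a constant coloring. In each round, the ***1-WL test*** recolors a vertex by its own color and the multiset of colors of its neighbors. The ***$k$-EP-WL test*** uses the update
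$$\chi^{(t)}(u)=\{\!\{(\chi^{(t-1)}(v),\mathcal P^k(u,v)) : v\in V\}\!\}.$$
The ***EP-WL test*** is the version that retains every eigenspace.

Two graphs are ***indistinguishable*** by a test if their multisets of colors agree in every round. One test is ***as strong as*** another if it distinguishes every pair that the other does. The $k$-EP-WL test has the same power as Graphormer-GD with the encoding $\mathcal P^k$ (Zhang et al., 2023).

## 4. Truncated Eigenspace Projections

### 4.1 The Exact Threshold

We begin with two graphs whose eigendecompositions differ in a single number.

**Theorem 4.1.** *For every $n\ge16$ there are connected planar graphs $G$ and $H$ on the same $n$ vertices, with maximum degree at most 5, such that:*

1. *$G$ and $H$ have different numbers of edges, so one round of 1-WL distinguishes them;*
2. *$L_G$ and $L_H$ each have $n$ distinct eigenvalues, with $\Pi_i^G=\Pi_i^H$ for all $i$ and $\lambda_i^G=\lambda_i^H$ for all $i\ne n-1$.*

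*In particular, $G$ and $H$ are indistinguishable by $k$-EP-WL for every $k\le n-2$.*

The proof is in Appendix A. The truncated encodings are identical, so no change of architecture helps a model that sees only these encodings.

It is natural to try to move the difference into the largest eigenvalue. This is impossible, whatever the multiplicity of that eigenvalue.

**Theorem 4.2.** *Let $G$ and $H$ each have at most $k+1$ distinct Laplacian eigenvalues. If they are indistinguishable by $k$-EP-WL, then they are indistinguishable by EP-WL and by 1-WL.*

The proof is in Appendix B. Together with a separate example for small $n$, these theorems give the threshold.

**Corollary 4.3.** *Let $n\ge8$. On $n$-vertex graphs, $k$-EP-WL is as strong as 1-WL if and only if $k\ge n-1$. The same holds with EP-WL in place of 1-WL.*

### 4.2 Graphs of Small Degree

The situation changes when the maximum degree drops from 5 to 4, the usual bound for organic molecules.

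**Theorem 4.4.** *Let $G$ and $H$ be connected $n$-vertex graphs of maximum degree at most 4 that are indistinguishable by $k$-EP-WL for some $k\ge 30n/31$.*

1. *$G$ and $H$ have the same degree sequence.*
2. *If both have maximum degree at most 3, or neither contains a 4-cycle, then they are indistinguishable by 1-WL.*

The proof, in Appendix C, shows that the discarded eigenvalues lie in an interval too narrow to account for a change in a degree or an edge. A linear number of eigenspaces is still needed: $\lfloor (n-3)/2\rfloor$ do not suffice even for subcubic graphs (Remark A.2).

### 4.3 Distant Graphs and the Normalized Laplacian

The graphs of Theorem 4.1 differ in one edge, so one might hope that a mild truncation still determines a graph approximately. They also have different degrees, which the first eigenvector of $\mathcal L$ detects, so one might hope that normalization solves the problem. The next theorem rules out both possibilities.

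**Theorem 4.5.** *There are constants $C,c>0$ such that, for every sufficiently large $n$, there are connected graphs $G$ and $H$ on the same $n$ vertices with the following properties.*

1. *For each of the matrices $L$, $\mathcal L$ and $-A$, both graphs have at least $n-C$ distinct eigenvalues, and the first $n-C$ distinct eigenvalues and their projections coincide.*
2. *1-WL distinguishes $G$ and $H$, and still does after any $cn^2$ or fewer edge insertions and deletions.*

The proof is in Appendix D. We start with two 31-vertex graphs whose adjacency matrices differ only on a four-dimensional subspace on which both are negative definite. Blowing up the vertices pushes this subspace to high frequency. A sparse modification then splits almost all repeated eigenvalues below it.

## 5. Conclusion

A transformer that sees only the lowest Laplacian eigenspaces needs exactly $n-1$ of them to match message passing on all $n$-vertex graphs. With a constant number fewer, it can confuse graphs at quadratic edit distance, whether or not the Laplacian is normalized. This strengthens the case made by Flora et al. (2026) for supplying adjacency information along with a spectral PE.

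We have not optimized the constants $30/31$ and $C$. We also leave open whether part 2 of Theorem 4.4 extends to all connected graphs of maximum degree 4.

## A. Discarding Two Eigenspaces Can Lose the WL Test

### A.1 Preliminaries

We use the classical secular equation (see Golub, 1973). Let $M$ be self-adjoint on a finite-dimensional real inner product space. Let $z$ be a unit vector, and let $M'$ be the compression of $M$ to $z^\perp$. For an eigenvalue $\mu$ of $M'$, let $b_\mu$ be the projection of $Mz$ onto its eigenspace. Call $\mu$ ***coupled*** if $b_\mu\neq0$, and put
$$F(\lambda)=\langle z,Mz\rangle-\lambda-\sum_{\mu\text{ coupled}}\frac{\|b_\mu\|^2}{\mu-\lambda}.$$

**Lemma A.1.** *The coupled eigenvalues cut $\mathbb R$ into open intervals, each containing exactly one zero of $F$. The spectrum of $M$, with multiplicities, is obtained from that of $M'$ by removing one copy of each coupled eigenvalue and adding one copy of each zero of $F$.*

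*Proof.* On each interval $F'<0$, and $F$ runs from $+\infty$ to $-\infty$. The Schur complement formula gives $\det(M-\lambda I)=F(\lambda)\det(M'-\lambda I)$, and all zeros and poles of $F$ are simple. ∎

### A.2 Proof of Theorem 4.1

**The graphs.** Take disjoint paths with $n-2$ vertices in total, and mark a set $S$ of four endpoints as *ports*.

- If $n$ is odd, take paths on $n-16$, $2$, $4$ and $8$ vertices, with one port each.
- If $n$ is even, take paths on $n-7$ and $2$ vertices with one port each, and a path on $3$ vertices with both ends as ports.

Form $G$ by adding two vertices $u,v$, each adjacent to the four ports, and let $H=G+uv$. Both graphs are connected and have maximum degree at most 5. To see planarity, draw $K_{2,4}$ with the ports on a line between $u$ and $v$. Route $uv$ through the outer face, and route the two-port path, if present, between consecutive ports.

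We have $L_H=L_G+(1_u-1_v)(1_u-1_v)^T$. The vector $1_u-1_v$ is an eigenvector with eigenvalue 4 in $G$ and 6 in $H$. On its orthogonal complement, both Laplacians restrict to the same operator $M$. It suffices to show that $M$ has $n-2$ distinct eigenvalues below 4 and one above 6.

**The largest eigenvalue.** Let $x=2(1_u+1_v)-1_S$, so $\|x\|^2=12$. The eight edges at $u$ and $v$ contribute 72 to $x^TL_Gx$, and the paths contribute a positive amount. Hence $M$ has an eigenvalue above 6.

**The compression.** Take $z=(1_u+1_v)/\sqrt2$. Then $M'$ is block diagonal, and each block is a path Laplacian with 2 added to the diagonal at each port. The projection of $Mz$ onto $z^\perp$ is $-\sqrt2\,1_S$.

Number a one-port path $1,\dots,m$, starting at its port. Its block has eigenvectors and eigenvalues
$$y_i=\sin\big((i-\tfrac12)\theta\big),\qquad 2-2\cos\theta,\qquad\text{where }\theta=\frac{(2j-1)\pi}{2m},\quad 1\le j\le m.$$
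Indeed, these vectors satisfy the path recurrence with the boundary conditions $y_0=-y_1$ and $y_{m+1}=y_m$. The eigenvalues are distinct and less than 4. They are coupled because $y_1\ne0$.

The power of 2 in the reduced denominator of $\theta/\pi$ determines the power of 2 in $m$. Our one-port paths have different such powers, so their spectra are disjoint.

The two-port block has eigenvectors $(1,2,1)$, $(1,0,-1)$ and $(1,-1,1)$, with eigenvalues 1, 3 and 4. These correspond to $\theta/\pi=\frac13,\frac23,1$, which have odd denominators, so they occur in no other block. The eigenvalues 1 and 4 are coupled, and 3 is not.

**The remaining eigenvalues.** By Lemma A.1, the eigenvalues of $M$ are the zeros of $F$, together with 3 when $n$ is even. All poles of $F$ are at most 4, so all but one of these eigenvalues are below 4. It remains to check that $F(3)\ne0$ when $n$ is even.

Write $F(3)=1-2\sum\gamma$, with one term $\gamma$ for each block. The two-port block gives
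$$\gamma=\frac{4/6}{1-3}+\frac{4/3}{4-3}=1.$$
A one-port block $B$ gives $\gamma=(B-3I)^{-1}(1,1)$. Let $y_m,y_{m-1},\dots,y_1$ follow the periodic sequence $1,-2,1,1,-2,1,\dots$, and set $y_{m+1}=1$. Then $(B-3I)y$ equals $-y_2$ at the port and vanishes elsewhere. So $\gamma=-y_1/y_2$, which is $-1$, $2$ or $\frac12$ for $m\equiv1,2,0 \pmod 3$ respectively. Therefore $F(3)\le1-2(1+2-1)<0$. ∎

**Remark A.2.** For $n\geq5$, use only two one-port paths, on $1$ and $n-3$ vertices. Then $G$ and $H$ are subcubic, and the eigenvalue of $1_u-1_v$ moves from 2 to 4. There are $\lfloor(n-3)/2\rfloor$ coupled eigenvalues below 2. By Lemma A.1, the graphs share at least their first $\lfloor(n-3)/2\rfloor$ eigenvalues and eigenspaces.

## B. Discarding One Eigenspace Loses Nothing

### B.1 Preliminaries

Let $G$ and $H$ be indistinguishable by $k$-EP-WL. They then have the same retained eigenvalues. Indistinguishability does not supply a single bijection matching their encodings, so we work one row at a time.

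Write $u\equiv u'$ if two vertices have the same color in every round. By induction, each round refines the previous one, so the partition of $V_G\sqcup V_H$ stabilizes. Each class of $\equiv$ has equally many vertices in the two graphs.

**Lemma B.1.** *If $u\in V_G$, $u'\in V_H$ and $u\equiv u'$, there is a bijection $v\mapsto v'$ from $V_G$ to $V_H$ that sends $u$ to $u'$ and satisfies*
$$v\equiv v',\qquad \Pi_i^G(u,v)=\Pi_i^H(u',v'),\qquad \Pi_i^G(v,v)=\Pi_i^H(v',v')$$
*for every $v$ and every retained $i$.*

*Proof.* Stability gives a bijection $\pi$ with $v\equiv\pi(v)$ and $\mathcal P^k(u,v)=\mathcal P^k(u',\pi(v))$. Since $\Pi_i(v,v)=\sum_w\Pi_i(v,w)^2$, equivalent vertices have equal diagonal entries. In particular,
$$\mathcal P^k(u',\pi(u))=\mathcal P^k(u,u)=\mathcal P^k(u',u').$$
Also $\pi(u)\equiv u'$. We may therefore exchange the values $\pi(u)$ and $u'$. ∎

We call these bijections ***row matchings***. Let $Q=I-\sum_{i\text{ retained}}\Pi_i$ be the projection onto the discarded eigenspaces. A row matching has $u=v$ if and only if $u'=v'$, so it also preserves $Q(u,v)$ and $Q(v,v)$.

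**Lemma B.2.** *If every row matching preserves $A(u,v)$, then $G$ and $H$ are indistinguishable by 1-WL. If every row matching preserves the complete encoding of $(u,v)$, then they are indistinguishable by EP-WL.*

*Proof.* We show by induction that $u\equiv u'$ implies equal colors in round $t$ of the test in question. This is clear for $t=0$. For the inductive step, a row matching for $(u,u')$ pairs up equal terms of the two multisets being aggregated. ∎

### B.2 Proof of Theorem 4.2

Row matchings give $\operatorname{tr}Q_G=\operatorname{tr}Q_H$. Suppose first that this trace is positive. Then $G$ and $H$ each have one discarded eigenvalue, say $\alpha$ and $\beta$. These are the largest eigenvalues, and they are positive because 0 is retained. Every row matching satisfies
$$L_H(u',v')-L_G(u,v)=(\beta-\alpha)\,Q_G(u,v).$$

Assume $\alpha<\beta$. If $uv$ is an edge of $G$, the left side is $L_H(u',v')+1\ge0$. Every $u$ has a row matching, so $Q_G$ is nonnegative on every edge of $G$. With $\Delta$ the maximum degree of $G$, we get
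$$\alpha\operatorname{tr}Q_G=\operatorname{tr}(L_GQ_G)=\sum_u\deg(u)\,Q_G(u,u)-2\sum_{uv\in E_G}Q_G(u,v)\le\Delta\operatorname{tr}Q_G.$$
Since $\alpha>0$, the graph $G$ has an edge, and so $\alpha\ge\Delta+1$. This is a contradiction. By symmetry, $\alpha=\beta$.

Row matchings therefore preserve the complete encoding. The same is trivially true if the trace is zero. The complete encoding determines $L(u,v)=\sum_i\lambda_i\Pi_i(u,v)$, and hence adjacency. Lemma B.2 finishes the proof. ∎

### B.3 Proof of Corollary 4.3

For $k\ge n-1$, apply Theorem 4.2.

For $k\le n-2$, Theorem 4.1 covers $n\ge16$, and the following pair covers all $n\ge8$. Form $G$ by joining two non-adjacent vertices $u,v$ to every vertex of a path on $n-2$ vertices, and let $H=G+uv$. The nonconstant eigenvectors of the path, extended by zero, are eigenvectors of both graphs. Their eigenvalues are the $n-3$ distinct numbers $4-2\cos(\pi j/(n-2))<6$, where $1\le j\le n-3$. Apart from 0, the remaining eigenvalues are $n-2,n$ in $G$ and $n,n$ in $H$.

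Thus the first $n-2$ eigenvalues and eigenspaces coincide, while both 1-WL and EP-WL distinguish the graphs. ∎

## C. Small Degree Allows a Linear Truncation

### C.1 Preliminaries

Fix $\tau=3.91$.

**Lemma C.1.** *A connected $n$-vertex graph of maximum degree at most 4 has at most $\lceil 30n/31\rceil$ Laplacian eigenvalues below $\tau$.*

*Proof.* Root a spanning tree at a leaf, so that each vertex has at most three children. Repeatedly choose a deepest vertex whose subtree has at least 11 vertices, and remove that subtree. Each removed subtree has at most $1+3\cdot10=31$ vertices, so we obtain at least $\lfloor n/31\rfloor$ of them.

Each contains $K_{1,3}$ or the path on 11 vertices. The largest eigenvalues of these graphs are $4$ and $2+2\cos(\pi/11)>\tau$. The subtrees are vertex-disjoint, and adding edges does not decrease eigenvalues. Hence at least $\lfloor n/31\rfloor$ eigenvalues, counted with multiplicity, exceed $\tau$. ∎

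Now let $G$, $H$ and $k$ be as in Theorem 4.4, and let $\Delta\in\{3,4\}$ bound the degrees of both graphs. By Lemma C.1, all discarded eigenvalues lie in $[\tau,2\Delta]$. The next lemma is a Kantorovich-type moment bound. It also holds with the roles of $G$ and $H$ exchanged.

**Lemma C.2.** *Fix a row matching for $(u,u')$. Let $x$ be a unit vector supported on $\{u,v\}$, and let $x'$ be its copy on $\{u',v'\}$. Suppose that $x^TL_Gx\le\Delta-1$ and $\delta:=x'^TL_Hx'-x^TL_Gx\ge1$. Then*
$$x'^TL_H^2x'-x^TL_G^2x>9\delta.$$

*Proof.* Put $m_j=x^TL_G^jQ_Gx$ and $m_j'=x'^TL_H^jQ_Hx'$. By Lemma B.1, the retained eigenspaces contribute equally in the two graphs, so
$$m_j'-m_j=x'^TL_H^jx'-x^TL_G^jx.$$
In particular, $m_0'=m_0$ and $m_1'=m_1+\delta$.

Let $g=\sqrt{2\Delta\tau}$. The polynomials $(\lambda-\tau)(2\Delta-\lambda)$ and $(\lambda-g)^2$ are nonnegative at the discarded eigenvalues. Hence
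$$m_2\le(\tau+2\Delta)m_1-g^2m_0,\qquad m_2'\ge2g(m_1+\delta)-g^2m_0.$$
We have $\tau+2\Delta\ge2g$ and $m_1\le x^TL_Gx\le(\Delta-1)\delta$. Subtracting gives
$$m_2'-m_2\ge2g\delta-(\tau+2\Delta-2g)m_1\ge\big[2\Delta g-(\Delta-1)(\tau+2\Delta)\big]\delta.$$
For $\Delta=4$ we have $g>5.592$, so the bracket exceeds $44.736-35.73>9$. For $\Delta=3$ we have $g>4.84$, so it exceeds $29.04-19.82>9$. ∎

### C.2 Proof of Theorem 4.4

Suppose $u\equiv u'$ have different degrees, say $d<d'\le4$. Apply Lemma C.2 with $\Delta=4$, $x=1_u$ and $\delta=d'-d$. Since $L^2(u,u)=\deg(u)^2+\deg(u)$, the left side of its conclusion is $(d+d'+1)\delta\le8\delta$, a contradiction. So equivalent vertices have equal degrees, which proves part 1.

For part 2, suppose a row matching fails to preserve adjacency. By symmetry, assume $uv\in E_G$ and $u'v'\notin E_H$. Let $x=(1_u+1_v)/\sqrt2$. Then
$$x^TL_Gx=\tfrac12(\deg u+\deg v)-1\le\Delta-1,$$
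and $\delta=1$ because corresponding degrees agree. Let $a$ and $a'$ count the common neighbors of $u,v$ and of $u',v'$. Then
$$x'^TL_H^2x'-x^TL_G^2x=L_H^2(u',v')-L_G^2(u,v)=a'-a+\deg u+\deg v.$$
This is at most $3+6$ for subcubic graphs, and at most $1+8$ if there are no 4-cycles. Both bounds contradict Lemma C.2. Hence row matchings preserve adjacency, and Lemma B.2 applies. ∎

## D. Constantly Many Eigenspaces Can Hide Quadratically Many Edges

### D.1 Preliminaries

Let $\hom(T,X)$ denote the number of homomorphisms from $T$ to $X$.

**Lemma D.1** (Dvořák, 2010; Dell et al., 2018)**.** *Two graphs $X$ and $Y$ are indistinguishable by 1-WL if and only if $\hom(T,X)=\hom(T,Y)$ for every tree $T$.*

We define graphs $X$ and $Y$ on a common set of 31 vertices.

- The *core* is $\mathbb Z_{12}$. Distinct core vertices are adjacent in both graphs if they agree modulo 3 or modulo 4. They are also adjacent in $X$ if they differ by $\pm1$, and in $Y$ if they differ by $\pm5$.
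- There are seven *tags*. The tag $r_i$, for $i\in\mathbb Z_3$, is adjacent to the core vertices congruent to $i$ modulo 3. The tag $c_j$, for $j\in\mathbb Z_4$, is adjacent to those congruent to $j$ modulo 4.
- We attach $1,2,4,5$ *leaves* to $r_0,r_1,c_0,c_1$ respectively.

Every vertex has the same degree in both graphs. Core vertices have degree 9, which is the maximum. The tags $r_0,r_1,c_0,c_1$ are the unique vertices of degrees $5,6,7,8$.

Let $W_0$ be the four-dimensional real space spanned by the real and imaginary parts of the characters $a\mapsto e^{2\pi \mathrm i ja/12}$ with $j\in\{1,5,7,11\}$. We extend these vectors by zero outside the core.

**Lemma D.2.** *The 1-WL test distinguishes $X$ and $Y$. The range of $A_X-A_Y$ lies in $W_0$. Both $A_X$ and $A_Y$ preserve $W_0$, and their eigenvalues on it are $-2\pm\sqrt3$. Every vector of $W_0$ sums to zero.*

*Proof.* In both graphs, the core vertex 0 is the only vertex with neighbors of degrees 5 and 7. Likewise, 1 is the only vertex with neighbors of degrees 6 and 8. They are adjacent in $X$ but not in $Y$, so three rounds of 1-WL distinguish the graphs.

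The matrix $A_X-A_Y$ is a circulant on the core and is zero elsewhere. Its eigenvalue on character $j$ is $2\cos(\pi j/6)-2\cos(5\pi j/6)$, which vanishes if $j$ is divisible by 2 or 3.

The other four characters sum to zero on each residue class modulo 3 or 4. Their images under $A_X$ and $A_Y$ therefore vanish outside the core. On the core, the two congruence relations each contribute $-1$ to the eigenvalue, and the remaining edges contribute $\pm\sqrt3$. ∎

### D.2 Proof of Theorem 4.5

**The graphs.** Write $n-2=31s+t$ with $0\le t\le30$, and assume that $s$ is large. Relabel the vertices of $X$ and $Y$ as $1,\dots,31$, with degrees $d_i$. We build $G$ from $X$, and $H$ from $Y$, making identical choices.

1. Replace vertex $i$ by a set $V_i$ of size $s$, except that one leaf receives a set of size $s+t$. Replace each edge by a complete bipartite graph.
2. Cover each $V_i$ by two new disjoint cycles, one of length $m_i=s-i-2$. Choose a vertex $p_i$ on this *long* cycle.
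3. Add a vertex $\rho$ adjacent to $p_1,\dots,p_{31}$, and a vertex $\rho'$ adjacent to all other vertices of $\bigcup_iV_i$.

The graphs are connected and have the same degree matrix $D$. All vertices of $V_i$ have the same degree $\delta_i$. It equals $d_is+3$, except for the tag next to the enlarged leaf, where it is larger by $t$. That tag has a unique value of $d_i$. So $d_i=d_j$ implies $\delta_i=\delta_j$, while $d_i<d_j$ implies $\delta_i\le0.9\,\delta_j$.

**The graphs are far apart.** By Lemmas D.1 and D.2, some fixed tree $T$ on $f\ge2$ vertices has $\hom(T,X)\ne\hom(T,Y)$. One edge edit changes $\hom(T,\cdot)$ by $O(n^{f-2})$. Up to isolated vertices, $G$ and $H$ differ from the uniform $s$-fold blow-ups of $X$ and $Y$ in $O(n)$ edges. Therefore
$$|\hom(T,G)-\hom(T,H)|\ge s^f-O(n^{f-1})=\Omega(n^f).$$
For a small enough constant $c$, this difference cannot be removed by $cn^2$ edits. Lemma D.1 gives part 2.

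**The low eigenspaces agree.** Let $M$ be one of $L$, $D^{-1}L$ and $-A$. The eigenspaces of $\mathcal L$ are the images of those of $D^{-1}L$ under the common matrix $D^{1/2}$. So it suffices to prove that the low eigenvalues and eigenspaces of each $M$ agree.

Let $W$ be the lift of $W_0$ to vectors that are constant on each $V_i$ and zero at $\rho,\rho'$. By Lemma D.2, both $A_G$ and $A_H$ preserve $W$. Here the entries at $\rho$ and $\rho'$ remain zero because vectors of $W_0$ sum to zero. The eigenvalues on $W$ are
$$(-2\pm\sqrt3)s+2\le-s/4.$$
The matrix $D$ acts on $W$ as the scalar $9s+3$, and the symmetric matrix $A_G-A_H$ has its range in $W$.

It follows that $M_G$ and $M_H$ preserve $W$ and $W^\perp$, and that they agree on $W^\perp$. Define $\sigma$ and $\phi_i$ by the following table.

| $M$ | Lower bound for eigenvalues on $W$ | Cutoff $\sigma$ | $\phi_i(\theta)$ |
|---|---|---|---|
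| $L$ | $9s+3+s/4$ | $9s+5$ | $\delta_i-\theta$ |
| $D^{-1}L$ | $1+1/37$ | $1+2/s$ | $1-\theta/\delta_i$ |
| $-A$ | $s/4$ | $2$ | $-\theta$ |

In each row the lower bound exceeds $\sigma$. So all eigenvalues at most $\sigma$, and their eigenspaces, are common to $G$ and $H$. It remains to find $n-O(1)$ distinct such eigenvalues.

**Splitting the cycle eigenvalues.** Put $N=D$ if $M=D^{-1}L$, and $N=I$ otherwise. Then $M$ is self-adjoint for $\langle x,y\rangle=x^TNy$. Let $z$ be the unit vector in the direction $N^{-1}(1_\rho-1_{\rho'})$.

For $1\le j<m_i/2$, the long cycle in $V_i$ has a two-dimensional adjacency eigenspace with eigenvalue $\theta=2\cos(2\pi j/m_i)$. Take $x$ in this eigenspace and extend it by zero. Since $x$ sums to zero,
$$Mx=\phi_i(\theta)\,x-x(p_i)\,N^{-1}(1_\rho-1_{\rho'}),\qquad\langle x,z\rangle=0.$$
The sine vector centered at $p_i$ shows that $\phi_i(\theta)$ is an eigenvalue of $M$. The cosine vector shows that it is also a coupled eigenvalue of the compression to $z^\perp$.

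Suppose the numbers $\phi_i(\theta)$ take $q$ distinct values. All are at most $\sigma$. By Lemma A.1, $M$ has another eigenvalue strictly between any two consecutive values. Hence $M$ has at least $2q-1$ distinct eigenvalues at most $\sigma$.

**Counting coincidences.** Each $i$ supplies $s/2-O(1)$ distinct values. We bound the number of coincidences $\phi_i(\theta)=\phi_{i'}(\theta')$ for $i\ne i'$.

- If $M=-A$ or $\delta_i=\delta_{i'}$, a coincidence means $j/m_i=j'/m_{i'}$. There are at most $\gcd(m_i,m_{i'})\le30$ of these.
- If $M=L$ and $\delta_i\ne\delta_{i'}$, there are none, because $|\delta_i-\delta_{i'}|>4$.
- If $M=D^{-1}L$ and $\delta_i<\delta_{i'}$, a coincidence means $\theta=(\delta_i/\delta_{i'})\theta'$. All Galois conjugates of $\theta'$ lie in $[-2,2]$, so those of $\theta$ lie in $[-1.8,1.8]$. One conjugate of $\theta$ is $2\cos(2\pi/r)$, where $r$ is the reduced denominator of $j/m_i$. So $r$ is bounded by an absolute constant, which leaves $O(1)$ choices of $\theta$.

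Thus $q\ge31s/2-O(1)$, and $2q-1\ge n-C$ for an absolute constant $C$. This proves part 1. ∎

## References

Babecki, C., Steinerberger, S., and Thomas, R. R. Spectrahedral geometry of graph sparsifiers. arXiv:2306.06204, 2023.

Bechler-Speicher, M., Yehudai, G., Harari, G., Sanford, C., Globerson, A., and Bruna, J. Lost in tokenization: Fundamental trade-offs in graph tokenization for transformers. arXiv:2605.22471, 2026.

Dell, H., Grohe, M., and Rattan, G. Lovász meets Weisfeiler and Leman. In *ICALP*, 2018.

Dvořák, Z. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64:330–342, 2010.

Flora, J., Black, M., Wong, W.-K., and Nayyeri, A. Understanding truncated positional encodings for graph neural networks. In *ICML*, 2026. arXiv:2606.13671.

Golub, G. H. Some modified matrix eigenvalue problems. *SIAM Review*, 15:318–334, 1973.

Lim, D., Robinson, J., Zhao, L., Smidt, T., Sra, S., Maron, H., and Jegelka, S. Sign and basis invariant networks for spectral graph representation learning. In *ICLR*, 2023.

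Merris, R. Laplacian graph eigenvectors. *Linear Algebra and its Applications*, 278:221–236, 1998.

Morris, C., Ritzert, M., Fey, M., Hamilton, W. L., Lenssen, J. E., Rattan, G., and Grohe, M. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

So, W. Rank one perturbation and its application to the Laplacian spectrum of a graph. *Linear and Multilinear Algebra*, 46:193–198, 1999.

Xu, K., Hu, W., Leskovec, J., and Jegelka, S. How powerful are graph neural networks? In *ICLR*, 2019.

Zhang, B., Luo, S., Wang, L., and He, D. Rethinking the expressive power of GNNs via graph biconnectivity. In *ICLR*, 2023.

Zhang, B., Zhao, L., and Maron, H. On the expressive power of spectral invariant graph neural networks. In *ICML*, 2024.
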